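# Existence of Efficient Solutions in Invex Vector Optimization without Weak Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a vector optimization problem on a closed, relatively weakly compact subset of a Banach space $X$ has a weakly efficient solution if one nonzero positive scalarization is invex with respect to a kernel $\eta(y,x)$ that points roughly along $y-x$. Up to a compact term, the relative error in direction may be any constant below $1/s(X)$, where $s(X)\le 2$ is Kottman's constant for weakly convergent sequences. Neither convexity nor weak lower semicontinuity is assumed. If the ordering cone is closed and all positive scalarizations are invex for this kernel, every feasible point is dominated by an efficient solution. In infinite-dimensional Hilbert spaces the bound corresponds to an angle of $45^\circ$ and is optimal.

*Key words:* Vector optimization, Efficiency, Invexity, Kottman constant, Intersection theorem.

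## 1 Introduction

Existence theorems for the vector optimization problem (VP) usually rest on compactness or completeness. General criteria of this kind are due to Borwein [4] and Luc [17], and more recent ones can be found in [10], [11]. On a bounded subset of an infinite-dimensional reflexive space, the standard way to verify such criteria is to use weak lower semicontinuity. A second line of work, which includes [2], [7], [13], [16] and [22], combines generalized convexity with variational-like inequalities and KKM or fixed point theorems.

Our starting point is the theorem of Santos, Rojas-Medar and Ruiz-Garzón [21, Theorem 3.9]. It gives a weakly efficient solution under the following hypotheses. The set $K$ is closed, convex and bounded in a reflexive space. The objective $f$ is strongly compactly Lipschitz and $P$-invex for a continuous kernel $\eta$ with $\eta(x,x)=0$. Finally, the sets

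$$\Phi(x,\omega)=\{y\in K:(\omega\circ f)^0(x;\eta(y,x))<0\}$$

are convex for all $x\in K$ and $\omega\in P^*\setminus\{0\}$. We show that these hypotheses force every $\omega\circ f$ to be quasiconvex. Thus that theorem, too, concerns only weakly lower semicontinuous problems.

The purpose of this paper is to go beyond that class. For closed, relatively weakly compact $K$ and invex objectives, we show that the convexity of $K$ and of the sets $\Phi(x,\omega)$ can be replaced by the estimate

$$\inf_{\lambda\ge0}\|y-x-\lambda\eta(y,x)\|\le\kappa\|y-x\|+\|\Lambda(y-x)\|,\qquad x,y\in K, \tag{1}$$

where $\Lambda$ is a compact linear operator and $\kappa\,s(X)<1$. No continuity of $\eta$ is needed. Any $\kappa<1/2$ is allowed in every Banach space, and any $\kappa<1/\sqrt2$ in Hilbert space. Neither number can be increased. At $\kappa=1/\sqrt2$ existence fails in $\ell_2$, even for real-analytic data that satisfy all the hypotheses of [21] except the convexity of $\Phi$. These existence results follow from a more general one, Theorem 3.8, which also contains the theorem of [21] and the weak-topology Weierstrass theorem.

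The main tool is an extension of Šmulian's intersection theorem [23] to nonconvex sets. The idea of allowing a scale-invariant defect of convexity goes back to Michael's paraconvex sets [18] (see also [20]). Infinitesimal conditions related to ours, imposed in norm neighborhoods with arbitrarily small constants, define subsmooth and super-regular sets [3], [15]. Here the condition is imposed in weak neighborhoods, and its constant need not be small.

Section 2 contains the notation. In Section 3 we prove the intersection and existence theorems and then give the examples.

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Banach spaces, and let $\mathbb B$ be the closed unit ball of $X$. Topological terms refer to the norm unless we say otherwise. Throughout, $K\subset X$ is nonempty and closed, $P\subset Y$ is a pointed convex cone with nonempty interior, and $f:K\to Y$. The problem is

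$$\text{Minimize } f(x)\quad\text{subject to } x\in K. \tag{VP}$$

We write $y\preceq x$, and say that $y$ **dominates** $x$, if $f(x)-f(y)\in P$. The **section** at $x$ is $L(x)=\{y\in K:y\preceq x\}$. A point $x\in K$ is **weakly efficient** if no $y\in K$ satisfies $f(y)-f(x)\in-\operatorname{int}P$. It is **efficient** if $y\preceq x$ implies $f(y)=f(x)$. Efficient points are weakly efficient.

The dual cone $P^*=\{\omega\in Y^*:\omega\ge0\text{ on }P\}$ contains nonzero elements, and each of them is positive on $\operatorname{int}P$. If $P$ is closed, then $P=\{v:\omega(v)\ge0\ \ \forall\omega\in P^*\}$.

For a locally Lipschitz function $\theta$, the **Clarke derivative** [8] is

$$\theta^0(x;d)=\limsup_{x'\to x,\ t\downarrow0}\frac{\theta(x'+td)-\theta(x')}{t}.$$

Let $\delta_A$ be the distance function of a set $A$, with $\delta_\emptyset=+\infty$. For $x\in A$ and $d\in X$ put

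$$D_A(x;d)=\liminf_{t\downarrow0}\frac{\delta_A(x+td)}{t}.$$

This quantity is positively homogeneous and 1-Lipschitz in $d$. It vanishes on the Clarke tangent cone $T_A(x)$. If $A$ is convex, it vanishes exactly on that cone.

**Definition 2.1** *We say that $K$ has property* (W) *if its bounded subsets are relatively weakly compact in $X$. We put*

$$s(X)=\sup\Big\{\inf_{n\ne m}\|u_n-u_m\|:(u_n)\subset\mathbb B\text{ is weakly convergent}\Big\}.$$

**Remark 2.2** Always $s(X)\le2$. If $X$ is reflexive, then (W) is automatic and $s(X)$ is Kottman's constant [14]. In particular, $s(\ell_p)=2^{1/p}$ for $1<p<\infty$, and $s(X)=\sqrt2$ for every infinite-dimensional Hilbert space [6], [14].

## 3 Existence of weakly efficient and efficient solutions

We begin with the notions of generalized convexity that will be used (compare [5], [19], [24]).

**Definition 3.1** *Let $\eta:K\times K\to X$.*

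(1) *A function $\theta$, locally Lipschitz on an open set containing $K$, is **invex** with respect to $\eta$ if, for all $x,y\in K$,*
$$D_K(x;\eta(y,x))=0\qquad\text{and}\qquad\theta(y)-\theta(x)\ge\theta^0(x;\eta(y,x)).$$
*The map $f$ is **$P$-invex** if every $\omega\circ f$, $\omega\in P^*$, is invex.*

(2) *A function $\theta:K\to\mathbb R$ is **preinvex** with respect to $\eta$ if, for all $x,y\in K$ and $t\in(0,1)$,*
$$x+t\eta(y,x)\in K\qquad\text{and}\qquad\theta(x+t\eta(y,x))\le(1-t)\theta(x)+t\theta(y).$$

The tangency requirement in (1) is weaker than the condition $\eta(y,x)\in T_K(x)$ of [21].

For a finite nonempty set $F$ of real functions on $K$ and $\tau=(\tau_\theta)\in\mathbb R^F$, let

$$A(F,\tau)=\{x\in K:\theta(x)\le\tau_\theta\ \ \forall\theta\in F\}.$$

Let $A^<(F,\tau)$ be the corresponding set with strict inequalities.

**Definition 3.2** *Let $\kappa\ge0$. A nonempty family $\Theta$ of lower semicontinuous functions $K\to\mathbb R$ is **$\kappa$-admissible** if each $w\in X$ has at least one of the following properties.*

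(α) *Every $\theta\in\Theta$, extended by $+\infty$ outside $K$, is weakly lower semicontinuous at $w$.*

(β) *For every $\gamma>0$ there is a weakly open set $V\ni w$ such that*
$$D_{A(F,\tau)}(x;y-x)\le\kappa\|y-x\|+\gamma$$
*for all finite nonempty $F\subset\Theta$, all $\tau\in\mathbb R^F$, all $x\in V\cap A(F,\tau)$ and all $y\in V\cap A^<(F,\tau)$.*

Two known facts will be needed.

**Lemma 3.3** *(a) (Ekeland [9]) Let $G$ be a real function on a complete metric space, lower semicontinuous and bounded below. For every point $u_0$ and every $\varepsilon>0$ there is $u$ such that*
$$G(u)+\varepsilon d(u,u_0)\le G(u_0),\qquad G(u)\le G(v)+\varepsilon d(u,v)\quad\text{for all }v.$$

*(b) (Amir and Lindenstrauss [1]) Let a Banach space $Z$ be the closed linear span of a weakly compact set, and let $\lambda>1$. Then $Z$ has a norm $|\cdot|$, Gâteaux differentiable off the origin, with $\|\cdot\|\le|\cdot|\le\lambda\|\cdot\|$.*

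To obtain (b) in this form, recall from [1] that $Z^*$ has an equivalent strictly convex dual norm. Adding a small multiple of it to the original dual norm gives another strictly convex dual norm. Its predual norm is Gâteaux differentiable, and a multiple of it has the required bounds.

**Lemma 3.4** *Let $(x_n)$ be weakly convergent, with $\|x_n\|\to r>0$, and let $\sigma>s(X)$. Then there is a subsequence whose mutual distances are at most $\sigma r$.*

**PROOF.** Otherwise Ramsey's theorem gives a subsequence whose mutual distances all exceed $\sigma r$. Choose $r'>r$ with $\sigma r/r'>s(X)$. A tail of this subsequence, divided by $r'$, lies in $\mathbb B$ and contradicts the definition of $s(X)$. ■

The next two propositions provide admissible families.

**Proposition 3.5** *Let $K$ be convex, and let $\theta$ be invex with respect to a kernel $\eta$ with $\eta(x,x)=0$. Suppose that $\Phi(x)=\{y\in K:\theta^0(x;\eta(y,x))<0\}$ is convex for each $x\in K$. Then $\theta$ is quasiconvex on $K$. Every nonempty family of such functions is $0$-admissible.*

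**PROOF.** Suppose that $y_1,y_2\in K$, $x\in[y_1,y_2]$ and $\theta(x)>\max\{\theta(y_1),\theta(y_2)\}$. By invexity $y_1,y_2\in\Phi(x)$, so $x\in\Phi(x)$. This is impossible, because $\theta^0(x;0)=0$. Hence the sublevel sets of $\theta$ in $K$ are convex. They are closed, and therefore weakly closed, so (α) holds at every point. ■

**Proposition 3.6** *Let $K$ be bounded. Let $\eta$ satisfy (1), where $\kappa\ge0$ and $\Lambda$ is a compact linear operator from $X$ into a Banach space. Let $\Theta$ be a nonempty family of functions that are either all invex, or all lower semicontinuous and preinvex, with respect to $\eta$. Then $\Theta$ is $\kappa$-admissible.*

**PROOF.** Let $A=A(F,\tau)$, $x\in A$, $y\in A^<(F,\tau)$ and $d=\eta(y,x)$. We claim that $D_A(x;d)=0$.

In the preinvex case $x+td\in A$ for $0<t<1$, and the claim follows. In the invex case, choose $t_k\downarrow0$ and $x_k\in K$ with $\|x_k-x-t_kd\|=o(t_k)$. If $\theta\in F$ and $\theta(x)=\tau_\theta$, the local Lipschitz property gives

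$$\limsup_k\frac{\theta(x_k)-\theta(x)}{t_k}\le\theta^0(x;d)\le\theta(y)-\theta(x)<0.$$

If $\theta(x)<\tau_\theta$, then $\theta(x_k)<\tau_\theta$ for large $k$ by continuity. Since $F$ is finite, $x_k\in A$ for large $k$. This proves the claim.

It follows that $D_A(x;y-x)\le\|y-x-\lambda d\|$ for every $\lambda\ge0$. By (1),

$$D_A(x;y-x)\le\kappa\|y-x\|+\|\Lambda(y-x)\|.$$

A compact operator is weak-to-norm continuous on bounded sets. So, given $w\in X$ and $\gamma>0$, there is a weakly open $V\ni w$ with $\|\Lambda(u-w)\|\le\gamma/2$ for all $u\in K\cap V$. Thus (β) holds at $w$. ■

The following intersection theorem takes the place of the KKM theorem used in [21].

**Theorem 3.7** *Let $K$ have property* (W), *and let $\kappa\ge0$ satisfy $\kappa s(X)<1$. Let $\mathcal F$ be a nonempty family of nonempty closed subsets of $K$ such that the intersection of any two members contains a member. Put*

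$$M=\bigcap_{A\in\mathcal F}A,\qquad\rho(c)=\sup_{A\in\mathcal F}\delta_A(c).$$

*Assume the following.*

(i) *$\rho$ is finite at some point.*

(ii) *For every $w\in X\setminus M$ and $\gamma>0$ there are a weakly open set $V\ni w$ and a set $A_w\in\mathcal F$ with this property: whenever $A\in\mathcal F$, $A\subset A_w$ and $x\in(A\cap V)\setminus M$, there is $B\in\mathcal F$ such that*
$$D_A(x;y-x)\le\kappa\|y-x\|+\gamma\qquad\text{for all }y\in B\cap V.$$

*Then $M\ne\emptyset$, and*

$$\delta_M(c)\le\frac{\rho(c)}{1-\kappa s(X)}\qquad\text{for all }c\in X. \tag{2}$$

**PROOF.** By (i), $\rho$ is finite everywhere and 1-Lipschitz. Fix $c_0\in X$. It suffices to prove (2) at $c_0$.

*Step 1. Reduction to a smooth norm.* Let $K_n$ be the weak closure of $K\cap n\mathbb B$. The set $\{0,c_0\}\cup\bigcup_n n^{-2}K_n$ is weakly compact, and its closed linear span $Z$ contains $K$ and $c_0$. Take $\lambda>1$ with $\lambda^2\kappa s(X)<1$, and give $Z$ the norm of Lemma 3.3(b).

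In this space (ii) holds with $\lambda\kappa$ in place of $\kappa$. Moreover, $s(Z,|\cdot|)\le\lambda s(X)$, and $\rho$ increases by a factor of at most $\lambda$. The theorem for smooth norms would therefore give

$$\delta_M(c_0)\le\frac{\lambda\rho(c_0)}{1-\lambda^2\kappa s(X)},$$

and we could let $\lambda\downarrow1$. So we assume from now on that the norm of $X$ is Gâteaux differentiable off the origin.

*Step 2. Choice of a center.* Fix $0<a<b<1-\kappa s(X)$, and then $\sigma>s(X)$ with $b+\kappa\sigma<1$. Lemma 3.3(a) gives $c\in X$ such that

$$\rho(c)+a\|c-c_0\|\le\rho(c_0),\qquad\rho(z)\ge\rho(c)-a\|z-c\|\quad\text{for all }z\in X. \tag{3}$$

We shall prove that $\delta_M(c)\le\rho(c)$. Since $a<1$, this yields

$$\delta_M(c_0)\le\|c-c_0\|+\rho(c)\le\rho(c_0)/a,$$

and (2) follows on letting $a\uparrow1-\kappa s(X)$.

After a translation, $c=0$. Put $r=\rho(0)$ and suppose that $\delta_M(0)>r$. Then $r>0$, since otherwise $0$ would belong to every member of $\mathcal F$. Choose $r'$ and $\gamma>0$ with

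$$r<r'<\delta_M(0),\qquad(b+\kappa\sigma)r+\gamma<r. \tag{4}$$

The weak closure of $K\cap r'\mathbb B$ is weakly compact. It lies in $r'\mathbb B$, so it does not meet $M$. Hence it is covered by finitely many sets $V_1,\dots,V_k$ given by (ii) for this $\gamma$, corresponding to points $w_1,\dots,w_k$. Choose $B_0\in\mathcal F$ contained in every $A_{w_i}$.

*Step 3. Approximate normals that are small on a given subspace.* Put $C=2/(b-a)$. Let $0<\varepsilon\le1$ satisfy

$$(1+2C)\varepsilon<\min\{r,\,r'-r\}. \tag{5}$$

Let $E\subset X$ be a finite-dimensional subspace, and let $A'\in\mathcal F$. We claim that there are $A\in\mathcal F$ with $A\subset A'$, a point $x\in A$, and $\xi\in X^*$ with $\|\xi\|=1$, such that

$$\big|\|x\|-r\big|\le(1+2C)\varepsilon,\qquad\big|\langle\xi,x\rangle-r\big|\le(1+2C)\varepsilon, \tag{6}$$

$$\langle\xi,e\rangle\le(b+\varepsilon)\|e\|\qquad\text{for all }e\in E, \tag{7}$$

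$$-\langle\xi,d\rangle\le(1+\varepsilon)D_A(x;d)+\varepsilon\|d\|\qquad\text{for all }d\in X. \tag{8}$$

Let $E_0=\{z\in E:\|z\|\le(r+1)/b\}$, a compact set. The continuous functions $\delta_A$, $A\in\mathcal F$, form an upward directed family whose supremum $\rho$ is continuous. By Dini's theorem there is $A\in\mathcal F$ with $A\subset A'$ and $\delta_A\ge\rho-\varepsilon$ on $E_0$.

On the complete metric space $A\times E$ consider

$$G(x,z)=\|x-z\|+b\|z\|.$$

We have $\inf G\le\delta_A(0)\le r$. By Lemma 3.3(a) there is $(x,z)\in A\times E$ with $G(x,z)\le r+\varepsilon$ and

$$G(x,z)\le G(x',z')+\varepsilon\big(\|x'-x\|+\|z'-z\|\big)\qquad\text{for all }(x',z')\in A\times E. \tag{9}$$

In particular $z\in E_0$. Using (3), we obtain

$$r-a\|z\|-\varepsilon\le\rho(z)-\varepsilon\le\delta_A(z)\le\|x-z\|\le r+\varepsilon-b\|z\|.$$

Therefore $\|z\|\le C\varepsilon$ and $\big|\|x-z\|-r\big|\le(1+C)\varepsilon$. By (5), $x\ne z$. Let $\xi$ be the derivative of the norm at $x-z$. Then $\|\xi\|=1$ and $\langle\xi,x-z\rangle=\|x-z\|$, and (6) follows.

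Taking $x'=x$ and $z'=z+te$ in (9), with $t>0$, gives

$$0\le\|x-z-te\|-\|x-z\|+(b+\varepsilon)t\|e\|.$$

Dividing by $t$ and letting $t\downarrow0$ proves (7).

Taking $z'=z$ in (9) gives, for every $x'\in A$ and $t>0$,

$$\|x-z\|\le\|x'-z\|+\varepsilon\|x'-x\|\le\|x+td-z\|+\varepsilon t\|d\|+(1+\varepsilon)\|x'-x-td\|.$$

Take the infimum over $x'$, subtract $\|x-z\|$, divide by $t$, and take the lower limit as $t\downarrow0$. This proves (8).

*Step 4. The contradiction.* Choose $\varepsilon_n\downarrow0$ in $(0,1]$ satisfying (5). Inductively, apply Step 3 with

$$\varepsilon=\varepsilon_n,\qquad E=E_n=\operatorname{span}\{x_1,\dots,x_{n-1}\},\qquad A'=B_{n-1},$$

where $E_1=\{0\}$. This gives $A_n$, $x_n$ and $\xi_n$. By (5) and (6), $\|x_n\|<r'$. Hence $x_n\notin M$, and $x_n\in V_{i(n)}$ for some index $i(n)$. Since $A_n\subset B_0$, condition (ii) gives $B_n\in\mathcal F$ such that

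$$D_{A_n}(x_n;y-x_n)\le\kappa\|y-x_n\|+\gamma\qquad\text{for all }y\in B_n\cap V_{i(n)}. \tag{10}$$

We may take $B_n\subset A_n$. This completes the induction, and $x_m\in B_n$ whenever $m>n$.

By (6), $\|x_n\|\to r$. By (W), the Eberlein–Šmulian theorem and Lemma 3.4, there is an infinite set $N\subset\mathbb N$ such that:

- $i(n)$ is constant on $N$;
- $(x_n)_{n\in N}$ converges weakly to some $w$;
- $\|x_n-x_m\|\le\sigma r$ for all $n,m\in N$.

For $n<m$ in $N$, inequalities (8) and (10) give

$$\langle\xi_n,x_n-x_m\rangle\le\big(\kappa+\varepsilon_n(1+\kappa)\big)\sigma r+(1+\varepsilon_n)\gamma.$$

Let $m\to\infty$ in $N$, and then $n\to\infty$ in $N$. In view of (6),

$$r\le\limsup_{n\in N}\langle\xi_n,w\rangle+\kappa\sigma r+\gamma. \tag{11}$$

We have $\|w\|\le r$. Moreover, $w$ lies in the weak closure, and hence in the norm closure, of the subspace $\bigcup_nE_n$. For $e$ in this subspace, (7) gives

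$$\limsup_{n}\langle\xi_n,w\rangle\le b\|e\|+\|w-e\|.$$

Letting $e\to w$, we see that the upper limit in (11) is at most $br$. Then (11) contradicts (4). ■

We can now prove the general existence theorem. The use of Zorn's lemma in part (b) is the standard one (see [4], [17]). What is new is the way in which lower bounds of chains are obtained.

**Theorem 3.8** *Let $K$ have property* (W), *and let $\Theta$ be a $\kappa$-admissible family, where $\kappa s(X)<1$.*

(a) *If $\theta\in\Theta$ has a bounded minimizing sequence in $K$, then $\theta$ attains its infimum on $K$. If, in addition, $f(y)-f(x)\in-\operatorname{int}P$ implies $\theta(y)<\theta(x)$, then every minimizer of $\theta$ is a weakly efficient solution of* (VP).

(b) *Suppose that $y\preceq x$ holds if and only if $\theta(y)\le\theta(x)$ for all $\theta\in\Theta$. Then every $x_0\in K$ with bounded section $L(x_0)$ is dominated by an efficient solution of* (VP).

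**PROOF.** Let $\Theta'\subset\Theta$ be nonempty, and let $m_\theta\in[-\infty,+\infty)$ be given for $\theta\in\Theta'$. Let $\mathcal F$ consist of the sets $A(F,\tau)$, where $F\subset\Theta'$ is finite and nonempty and $\tau_\theta>m_\theta$ for $\theta\in F$. These sets are closed, and $\mathcal F$ is stable under finite intersections. The intersection of the whole family is

$$M=\{x\in K:\theta(x)\le m_\theta\ \ \forall\theta\in\Theta'\}.$$

We claim that *$M\ne\emptyset$ whenever some bounded set meets every member of $\mathcal F$.*

Under this assumption the members are nonempty, and (i) of Theorem 3.7 holds. To check (ii), let $w\notin M$ and $\gamma>0$. With the extension by $+\infty$, there is $\theta_0\in\Theta'$ such that $\theta_0(w)>m_{\theta_0}$.

Suppose that (α) holds at $w$. Choose $t$ with $m_{\theta_0}<t<\theta_0(w)$. Some weakly open $V\ni w$ is disjoint from $A_w=\{x\in K:\theta_0(x)\le t\}$, so (ii) holds vacuously.

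Suppose that (β) holds at $w$. Take the set $V$ that it provides, and any $A_w\in\mathcal F$. Given $A=A(F,\tau)\in\mathcal F$, put $B=A(F,\tau')$ with $m_\theta<\tau'_\theta<\tau_\theta$ for $\theta\in F$. Then $B\subset A^<(F,\tau)$, and (ii) follows. Theorem 3.7 now proves the claim.

(a) Apply the claim with $\Theta'=\{\theta\}$ and $m_\theta=\inf_K\theta$, using the minimizing sequence as the bounded set. The last assertion of (a) is immediate.

(b) Let $Q$ be a nonempty chain in $(L(x_0),\preceq)$. Put $\Theta'=\Theta$ and $m_\theta=\inf_Q\theta$. Given $A(F,\tau)\in\mathcal F$, choose $u_\theta\in Q$ with $\theta(u_\theta)<\tau_\theta$ for each $\theta\in F$. A $\preceq$-least one of these finitely many points belongs to $A(F,\tau)$. Thus the bounded set $Q$ meets every member of $\mathcal F$.

By the claim $M\ne\emptyset$, and any point of $M$ is a lower bound of $Q$ in $L(x_0)$. Zorn's lemma gives a minimal element $\bar x$ of $L(x_0)$. If $y\in K$ and $y\preceq\bar x$, then $y\in L(x_0)$, and so $\bar x\preceq y$. Since $P$ is pointed, $f(y)=f(\bar x)$. ■

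When $K$ is weakly compact and (α) holds everywhere, part (a) is the Weierstrass theorem for the weak topology. If $K$ is weakly compact and its sections are weakly closed, part (b) gives the classical existence and domination theorem: take for $\Theta$ the characteristic functions of the sets $K\setminus L(u)$, $u\in K$. Theorem 3.8 allows weak lower semicontinuity to fail at any point where (β) holds.

For invex problems we obtain our main result.

**Theorem 3.9** *Let $K$ be a nonempty, closed and relatively weakly compact subset of a Banach space $X$, for instance a closed bounded subset of a reflexive space. Let $\eta:K\times K\to X$, and let $\Omega\subset P^*\setminus\{0\}$ be nonempty. Assume one of the following.*

(H1) *$K$ is convex and $\eta(x,x)=0$ on $K$. For each $\omega\in\Omega$, the function $\omega\circ f$ is invex with respect to $\eta$, and the sets $\Phi(x,\omega)$, $x\in K$, are convex.*

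(H2) *The kernel $\eta$ satisfies (1), with $\Lambda$ compact, $\kappa\ge0$ and $\kappa s(X)<1$. The functions $\omega\circ f$, $\omega\in\Omega$, are all invex, or all lower semicontinuous and preinvex, with respect to $\eta$.*

*Then* (VP) *has a weakly efficient solution.*

*If moreover $P=\{v\in Y:\omega(v)\ge0\ \ \forall\omega\in\Omega\}$, as happens when $P$ is closed and $\Omega=P^*\setminus\{0\}$, then every point of $K$ is dominated by an efficient solution.*

**PROOF.** The set $K$ is bounded and has property (W). The family $\Theta=\{\omega\circ f:\omega\in\Omega\}$ is $0$-admissible under (H1), by Proposition 3.5. It is $\kappa$-admissible under (H2), by Proposition 3.6. Each $\omega\in\Omega$ is positive on $\operatorname{int}P$, so Theorem 3.8(a) gives a weakly efficient solution. Under the last hypothesis, $y\preceq x$ is equivalent to $\theta(y)\le\theta(x)$ for all $\theta\in\Theta$, and Theorem 3.8(b) applies. ■

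**Remark 3.10** Case (H1) with a single $\omega$ contains [21, Theorem 3.9]. Once Proposition 3.5 is known, this case also follows from classical weak compactness arguments. The proof in [21] needs weakly closed KKM sets, but it checks only norm closedness of the sets whose unions they are. We have not used that proof.

The substantial extension is (H2). In a Hilbert space, with $\Lambda=0$ and $\kappa<1$, condition (1) says that, for $y\ne x$, the vector $\eta(y,x)$ is nonzero and makes an angle of at most $\arcsin\kappa$ with $y-x$. Thus any fixed angle below $45^\circ$ is allowed.

Weak compactness cannot be dropped. If $K$ is closed, convex and bounded but not weakly compact, James's theorem [12] gives $\varphi\in X^*$ with no minimum on $K$. Then $f=\varphi$ and $\eta(y,x)=y-x$ satisfy both (H1) and (H2), and there is no solution.

The first example shows that (H2) goes beyond weak lower semicontinuity for every $\kappa>0$.

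**Example 3.11** Let $X$ be the Hilbert space $\mathbb R\times\ell_2$, and let $K=[-1,1]\times\{z:\|z\|\le1\}$, $Y=\mathbb R^2$ and $P=\mathbb R^2_+$. For $0<\varepsilon<1$ put

$$h(t,z)=t-\varepsilon\|z\|^2,\qquad f(t,z)=\big(h(t,z)^2+z_1^2,\ h(t,z)^2+z_2^2\big).$$

For $x=(t,z)$ and $y=(t',z')$ in $K$, put $\psi(t)=\min\{1,1+t\}$ and

$$\eta(y,x)=\big(t'-t-\varepsilon\psi(t)\|z'-z\|^2,\ z'-z\big).$$

The first component is nonpositive at $t=1$ and nonnegative at $t=-1$, so $\eta(y,x)\in T_K(x)$. Since $\|z'-z\|\le2$, condition (1) holds with $\kappa=2\varepsilon$ and $\Lambda=0$. Also,

$$h'(x)\eta(y,x)=h(y)-h(x)+\varepsilon(1-\psi(t))\|z'-z\|^2.$$

We have $h(x)(1-\psi(t))\le0$, because $\psi(t)<1$ only when $t<0$. Therefore

$$(h^2)'(x)\eta(y,x)\le2h(x)\big(h(y)-h(x)\big)\le h(y)^2-h(x)^2.$$

The terms $z_i^2$ are convex, so $f$ is $P$-invex. Thus (H2) holds when $2\varepsilon<1/\sqrt2$.

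For $n\ge3$ we have $f(\varepsilon,e_n)=(0,0)$. These points converge weakly to $(\varepsilon,0)$, where $f=(\varepsilon^2,\varepsilon^2)$. So a weak limit of efficient solutions is not even weakly efficient. No $\omega\circ f$ with $\omega\in P^*\setminus\{0\}$ is weakly lower semicontinuous or quasiconvex, and the section at $(\varepsilon,e_3)$ is not weakly closed.

The next example shows that the bound in Theorem 3.9 is exact in Hilbert space.

**Example 3.12** Let $X$ be a Hilbert space with an orthonormal sequence $(e_i)_{i\ge1}$, and let

$$K=\Big\{\sum_ix_ie_i:x_i\ge0,\ \sum_ix_i^2\le1\Big\}.$$

This set is closed, convex and bounded. Put $g_1=\sum_i4^{-i}e_i$, $g_2=\sum_i2^{-i}e_i$, and

$$G_j(x)=\langle g_j,x\rangle+1-\|x\|^2,\qquad\theta=G_1/G_2.$$

Both $G_j$ are positive on $K$, so $\theta$ is positive on $K$ and real-analytic near $K$. Since $\theta(e_n)=2^{-n}$, it has no minimum on $K$. For $x,y\in K$ define

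$$\mu=1-\frac{\|x-y\|^2}{1+\|x\|^2},\qquad d=y-\mu x,\qquad\eta(y,x)=\frac{G_2(x)}{G_2(y)}\,d.$$

The kernel $\eta$ is real-analytic, and $\eta(x,x)=0$.

*Invexity.* Expanding both sides gives

$$G_j'(x)d-\big(G_j(y)-\mu G_j(x)\big)=\mu(1+\|x\|^2)-\big(1+2\langle x,y\rangle-\|y\|^2\big)=0.$$

Hence

$$\theta'(x)d=\frac{G_1(y)-\theta(x)G_2(y)}{G_2(x)},\qquad\text{that is,}\qquad\theta'(x)\eta(y,x)=\theta(y)-\theta(x).$$

*Tangency.* Since $\mu\le1$, the point $x+td=(1-t\mu)x+ty$ has nonnegative coordinates for $0<t\le1$. If $\|x\|<1$, it lies in $K$ for small $t$. If $\|x\|=1$, then $\langle x,d\rangle=(\|y\|^2-1)/2\le0$, so $\|x+td\|\le1+O(t^2)$ and $\delta_K(x+td)=O(t^2)$. In both cases $\eta(y,x)\in T_K(x)$.

*The angle.* Since $\langle x,y\rangle\ge0$, we have $\|x-y\|^2\le1+\|x\|^2$. Therefore

$$\|y-x-d\|=\frac{\|x\|\,\|x-y\|^2}{1+\|x\|^2}\le\frac{\|x\|}{\sqrt{1+\|x\|^2}}\,\|x-y\|\le\frac{\|x-y\|}{\sqrt2}.$$

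Now take any $Y$ and $P$ as in Section 2, choose $e\in\operatorname{int}P$, and put $f=\theta e$. Then $f$ is $P$-invex, and (1) holds with $\Lambda=0$ and $\kappa=1/\sqrt2=1/s(X)$. Yet (VP) has no weakly efficient solution. Being locally Lipschitz with values in a line, $f$ is strongly compactly Lipschitz. So all the hypotheses of [21, Theorem 3.9] hold, except the convexity of the sets $\Phi(x,\omega)$.

The last example concerns the spaces $\ell_p$.

**Example 3.13** Let $1<p<\infty$ and $K=\{x\in\ell_p:x\ge0,\ \|x\|=1\}$. Put

$$\varphi_1(x)=\sum_{i\ge1}4^{-i}x_i,\qquad\varphi_2(x)=\sum_{i\ge1}2^{-i}x_i,\qquad\theta=\varphi_1/\varphi_2.$$

Again $\theta>0$ on $K$ and $\inf_K\theta=0$. For $x,y\in K$ let

$$u=1-\sum_ix_i^{p-1}y_i\in[0,1],\qquad d=y-(1-u)x.$$

The curve $x(t)=(x+ty)/\|x+ty\|$, $t\ge0$, lies in $K$ and has initial velocity $d$. Also $\|y-x-d\|=u$.

(a) *The number $1/2$ is the best bound in Theorem 3.9 that is valid in all reflexive spaces.* We have

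$$\theta'(x)d=\frac{\varphi_2(y)}{\varphi_2(x)}\big(\theta(y)-\theta(x)\big),$$

so $\theta$ is invex with respect to $\eta(y,x)=\varphi_2(x)d/\varphi_2(y)$. Hölder's inequality gives

$$u=\sum_ix_i^{p-1}(x_i-y_i)\le\|(x-y)^+\|.$$

Moreover, $\|x\wedge y\|^p\le\sum_ix_i^{p-1}y_i=1-u$ and $y=x\wedge y+(y-x)^+$. Hence

$$\|(y-x)^+\|\ge1-(1-u)^{1/p}\ge u/p.$$

Consequently $\|x-y\|^p\ge(1+p^{-p})u^p$. So (1) holds with $\Lambda=0$ and $\kappa=(1+p^{-p})^{-1/p}$, which tends to $1/2$ as $p\downarrow1$. The problem with $f=\theta$ and $P=\mathbb R_+$ has no solution.

(b) *Theorem 3.7 fails at $\kappa=1/s(\ell_p)=2^{-1/p}$, for every $p\in(1,\infty)$.* Let $\mathcal F$ consist of the sets $A_\tau=\{x\in K:\theta(x)\le\tau\}$, $\tau>0$. Their intersection is empty, and $\rho(0)=1$. If $x,y\in A_\tau$, the curve $x(t)$ stays in $A_\tau$. Hence

$$D_{A_\tau}(x;y-x)\le u\le1.$$

If $y_k\in K$ and $\theta(y_k)\to0$, then $\varphi_1(y_k)\le\theta(y_k)\to0$. So $y_k\to0$ coordinatewise, and $\|x-y_k\|^p\to2$ for each fixed $x\in K$. Thus, given $x\in A_\tau$ and $\gamma>0$, there is $\tau'\in(0,\tau)$ such that

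$$1\le2^{-1/p}\|y-x\|+\gamma\qquad\text{for all }y\in A_{\tau'}.$$

Condition (ii) therefore holds with $V=X$ and $\kappa=2^{-1/p}$.

**Conclusions:** On a closed, relatively weakly compact set, invexity of one nonzero positive scalarization yields a weakly efficient solution whenever the kernel satisfies (1) with $\kappa s(X)<1$. If the cone is closed and the objective is $P$-invex for such a kernel, every feasible point is dominated by an efficient solution. The underlying Theorem 3.8 contains the result of [21] and applies to objectives that are not weakly lower semicontinuous. The bound $1/s(X)$ is exact for Theorem 3.9 in infinite-dimensional Hilbert spaces, and for Theorem 3.7 in $\ell_p$, $1<p<\infty$. We do not know whether it is exact in every infinite-dimensional reflexive space.
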